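# Slow Hubs: Quadratic Relaxation Time for Uniform Polaris Sampling on Networks with Scale-Free Color Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Polaris samples colored multigraphs with a given degree sequence and Joint Color Matrix (JCM) by swapping pairs of edges. Its experiments use $m\log m$ steps per sample, where $m$ is the number of edges. We show that this budget is polynomially too small on heavy-tailed networks.

Suppose that the target distribution is uniform, that every color holds a constant fraction of the vertices, and that the degrees in every color follow a power law with a common exponent $2<\tau<3$. Then, for every realizable JCM, both Polaris-B and Polaris-C have relaxation time $\Omega(m^2)$. From every initial multigraph, including the observed one, their output after $o(m^{2-1/(\tau-1)})$ steps is at total variation distance $1-o(1)$ from uniform. Better proposals cannot restore near-linear time: on the same instances, every reversible chain that changes a bounded number of edges per step has relaxation time $\Omega(m^{2/(\tau-1)})$.

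We also construct instances with $k$ colors on which Polaris-C is $\Theta(k)$ times slower than Polaris-B. They refute the claimed Peskun ordering of the two algorithms, and show that Polaris-C can need order $m^3$ steps.

## 1 Introduction

Studies of online polarization compare an observed interaction network with random networks that share some of its features. Preti, Riondato, Gionis, and De Francisci Morales [1] proposed preserving the degrees and the Joint Color Matrix (JCM), which counts the edges within and between the sides of a debate. Their samplers, Polaris-B and Polaris-C, are Markov chains that swap two edges at a time.

Such a comparison is sound only if the chain has run long enough. The analysis in [1] gives no bound on the number of steps, and the experiments use $m\log m$ steps per sample. One may hope to justify this choice, or at least to attain it with a better swap rule.

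We prove that, for the uniform distribution, neither is possible with reversible swaps when each side of the debate has a heavy-tailed degree sequence. Fix $k\ge1$, $0<a\le b$, and $2<\tau<3$, and let $\gamma=1/(\tau-1)\in(1/2,1)$. We call an instance with $n$ vertices and $k$ colors *scale-free* if every color has at least $an$ vertices and, for all $i$, the $i$-th largest degree in every color lies between $a(n/i)^\gamma$ and $b(n/i)^\gamma$. The JCM is arbitrary.

**Theorem 1.** *On scale-free instances with the uniform target, the following hold as $n\to\infty$.*

1. *Polaris-B and Polaris-C have relaxation time $\Omega(m^2)$. After $o(m^2)$ steps, they are at total variation distance $1-o(1)$ from uniform for a $1-o(1)$ fraction of the initial states.*
2. *After $o(m^{2-\gamma})$ steps, and in particular after $m\log m$ steps, they are at distance $1-o(1)$ from uniform for every initial state.*
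3. *Every reversible chain that replaces $O(1)$ edges per step has relaxation time $\Omega(m^{2\gamma})$.*

The exponent in the first statement does not depend on $\tau$. The relaxation time is already quadratic when the largest degree is $m^{0.51}$.

The cause is a small number of multiedges. We show that, whatever the JCM, some multiplicities between hubs fluctuate on the scale $D$ of the hub degrees. A swap changes them by at most two, so a reversible chain needs about $D^2$ relevant swaps to cross this range. Polaris makes a relevant swap with probability $O(D^2/m^2)$, and the two factors of $D^2$ cancel.

Theorem 1 follows from Theorem 8, which replaces the power law by conditions on the hubs and on the second moment of the degrees. Theorem 9 shows that the quadratic bound of Theorem 8 is attained, and that Polaris-C can be much slower than its baseline.

## 2 Related Work

For simple graphs, swap chains have been studied mainly through upper bounds. Gao and Greenhill [6] prove polynomial mixing for several heavy-tailed families. Fu, Qin, and Wang [7] cover all bipartite degree sequences, and the non-bipartite case is announced in [8]. Robertson [5] obtains $O(\Delta^2m\log m)$ steps when $m$ exceeds a large constant times $\Delta^8$, where $\Delta$ is the maximum degree. For simple graphs, the JCM is known as the partition adjacency matrix [14].

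The uncolored multigraph chain behind Polaris is due to Fosdick et al. [2]. The work closest to ours is the empirical study of Dutta, Fosdick, and Clauset [3]. They observe unusually long autocorrelation on vertex-labeled multigraphs with $\Delta^2>2m/3$, and attribute it to growing multiplicities. Chodrow [4] conjectures slow mixing on dense multigraphs, a different regime that we do not settle. We know of no earlier proof of a quadratic lower bound for sparse power-law degree sequences, with or without colors.

Bipartite multigraphs are contingency tables. For tables of fixed dimensions, Diaconis and Saloff-Coste showed that the basic swap walk needs a number of steps of the order of the squared diameter (see [9]). Our bounds use the same diffusive mechanism. Barvinok [10] and Dittmer, Lyu, and Pak [11] showed, for margins that take two values, that large margins can force very large entries. We need such entries under weak assumptions on the degrees and none on the JCM. We obtain them by a switching argument, in the tradition of McKay [12].

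## 3 Preliminaries

We identify a multigraph $G$ on the vertex set $V$ with its multiset of edges, and we add and subtract multisets as integer vectors. We write $uv$ for an unordered pair and $\omega_G(uv)$ for its multiplicity, dropping $G$ when it is clear. Self-loops are allowed and contribute two to the degree $d(u)$. Hence
$$d(u)/2\le\sum_{y\in V}\omega_G(uy)\le d(u).$$
Each vertex $u$ has a color $\lambda(u)$. We let $\Delta$ be the maximum degree and $m_\ell$ the number of edges with an endpoint of color $\ell$.

### 3.1 The Null Model

An *instance* consists of the colors, the degrees, and the JCM of an observed multigraph. The null set $\mathcal Z$ contains all multigraphs with these data, and $\pi$ is the uniform distribution on $\mathcal Z$. A *double edge swap* replaces $uy+vz$ by $uz+vy$. It is a *JDES* if it preserves the JCM, as it does when $\lambda(u)=\lambda(v)$.

**Definition 2 (Hub-dominated instance).** Let $D,\kappa\ge1$. A *hub* is a vertex of degree at least $D$. Let $U$ be the set of hubs, and $U_\ell$ the set of hubs of color $\ell$. The instance is *$(D,\kappa)$-hub-dominated* if

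- **(H1)** $\sum_{v\in V} d(v)^2\le\kappa D^2$, and
- **(H2)** $\sum_{u\in U_\ell}d(u)\ge2\Delta$ for every color $\ell$.

Condition (H2) prevents a single vertex from absorbing the hubs of a color. The two conditions give $|U|\le\kappa$, $\Delta^2\le\kappa D^2$, and $|U_\ell|\ge2$.

### 3.2 Markov Chain Monte Carlo Methods

Let $(G_t)$ be a Markov chain on $\mathcal Z$ with transition matrix $P$ and stationary distribution $\pi$. It is *reversible* if $P$ is symmetric. We write $\mathrm{tv}_t(G)$ for the total variation distance between $P^t(G,\cdot)$ and $\pi$.

For $G_0\sim\pi$, put $\mathcal E(f)=\frac12\mathbb E(f(G_1)-f(G_0))^2$. The *relaxation time* of a reversible chain is its inverse spectral gap,
$$t_{\rm rel}=\sup_{f\text{ nonconstant}}\operatorname{Var}_\pi(f)/\mathcal E(f).$$
The worst-case mixing time is at least $(t_{\rm rel}-1)\ln2$ [13, Ch. 12]. Since $1-x^t\le t(1-x)$ on $[-1,1]$, a reversible chain started from $\pi$ satisfies
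$$\mathbb E(f(G_t)-f(G_0))^2\le2t\,\mathcal E(f).\tag{1}$$

**Definition 3.** A chain is *$s$-local* if each step replaces at most $s$ edges. It is a *$p$-sampler* if each step stays put or performs a JDES, and
$$P(G,H)\le p\,\omega_G(e)\,\omega_G(e')$$
whenever $H\ne G$ arises from $G$ by a swap that removes $e$ and $e'$.

Thus a chain that selects any given pair of edge copies with probability at most $p$ is a $p$-sampler, whatever its acceptance rule.

Polaris-B draws an ordered pair of distinct edge copies and one of their two swaps uniformly, repeating until it obtains a JDES. Polaris-C draws a color uniformly, draws two distinct edge copies that touch this color, and proposes a JDES on them. Both then apply the Metropolis–Hastings rule, which makes them reversible.

We take both algorithms with their exact Metropolis–Hastings ratios. The ratios printed for Cases 2A and 2B of Polaris-C in [1] differ from these by a factor of two, because two different multiedges can be drawn in either order. The example in Section 5 does not involve these cases.

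**Lemma 4.** *Let $m_+=\max_\ell m_\ell$ and $m_-=\min_\ell m_\ell$, and assume $m_-\ge2$. Then Polaris-B is a $p$-sampler with $p=4/(m_+(m_+-1))$, and Polaris-C is a $p$-sampler with $p=2/(m_-(m_--1))$.*

## 4 Lower Bounds for Vertex-Colored Multigraphs

We first study a uniform member of $\mathcal Z$, and then the speed of the chains. Full proofs are in Appendix A.

### 4.1 Large Multiedges under an Arbitrary JCM

**Theorem 5.** *Let $0<\eta<1$, and consider a $(D,\kappa)$-hub-dominated instance with $D^2\ge2^{10}\kappa^2m/\eta$. With probability at least $1-2\eta$, a multigraph $G\sim\pi$ has vertices $u\ne v$ of the same color and vertices $y\ne z$ such that*
$$\omega_G(uy),\ \omega_G(vz)\ \ge\ L:=\frac{\eta D}{2^{16}\kappa^3}.$$

The difficulty is that the JCM may send the edges of a hub to any color, and hubs of different colors may use multiplicities of very different sizes. The proof assigns a scale to each hub, takes the hub of smallest scale in each color, and selects the color for which this smallest scale is largest. Hubs of the selected color have few edges in multiedges below that scale, by definition. A switching argument shows that they have only a bounded number of multiedges above it. Most of their degree therefore lies in very large multiedges.

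The swap $uy+vz\to uz+vy$ can then be repeated $\lfloor L/2\rfloor$ times, and $\pi$ gives equal weight to all the resulting multigraphs. This yields the following anti-concentration result.

**Theorem 6.** *For $\kappa\ge1$ and $0<\varepsilon<1/2$, there are $\beta,C\ge1$ and $\delta\in(0,1)$, with $\beta$, $C$, and $1/\delta$ polynomial in $\kappa/\varepsilon$, such that the following holds. Every $(D,\kappa)$-hub-dominated instance with $D^2\ge Cm$ has a set $W$ of at most $\beta$ vertices for which the sets*
$$B(G)=\{H\in\mathcal Z:\ |\omega_H(uw)-\omega_G(uw)|\le\delta D\text{ for all }u,w\in W\}$$
*satisfy $\pi(B(G))\le\varepsilon/2$ for every $G\in\mathcal Z$.*

### 4.2 The Speed of a Swap Chain

Large multiedges are often selected for a swap, but reversibility limits how often they can change.

**Lemma 7.** *From any state, a $p$-sampler increases a given multiplicity with probability at most $p\Delta^2$. A reversible $p$-sampler decreases it with probability at most $p(5\Delta^2+8m)$.*

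A chain started at $G$ therefore stays in the small set $B(G)$ for a long time.

**Theorem 8.** *For $\kappa\ge1$ and $0<\varepsilon<1/2$, there are $c,C>0$, with $1/c$ and $C$ polynomial in $\kappa/\varepsilon$, such that the following hold on every $(D,\kappa)$-hub-dominated instance with $D^2\ge Cm$.*

- **(a)** *A reversible $p$-sampler has $t_{\rm rel}\ge c/p$. For each $t\le c/p$, it satisfies $\mathrm{tv}_t(G)\ge1-\varepsilon$ for all but an $\varepsilon$ fraction of the states $G$. For such $t$, every initial state, and every $t_0$, the law of $(G_{t_0},G_{t_0+t})$ is at total variation distance at least $1-2\varepsilon$ from $\pi\otimes\pi$.*
- **(b)** *A reversible $p$-sampler satisfies $\mathrm{tv}_t(G)\ge1-\varepsilon$ for every state $G$ and every $t\le c/(pD)$.*
- **(c)** *A reversible $s$-local chain satisfies the conclusions of (a) with $D^2/s^2$ in place of $1/p$.*
- **(d)** *A $p$-sampler with stationary distribution $\pi$, reversible or not, satisfies $\mathrm{tv}_t(G)\ge1-\varepsilon$ for all but an $\varepsilon$ fraction of the states $G$, for each $t\le c/(pD)$.*

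The last statement of (a) says that no burn-in allows a run to produce two nearly independent uniform samples within $c/p$ steps of each other. Part (c) limits the gain from a better choice of edges, and part (d) limits the gain from dropping reversibility. Scale-free instances have $\kappa=O(1)$ and $D=\Theta(m^\gamma)$, which gives Theorem 1.

It is not enough to require (H2) for just one color. Give one color two vertices of degree $m/2$, give a second color $m$ vertices of degree one, and make every edge bichrome. Polaris-B is then a Bernoulli–Laplace chain, with relaxation time $\Theta(m)$ [16].

## 5 Performance Analysis of Polaris-B and Polaris-C

It is claimed in [1] that every off-diagonal transition probability of Polaris-C is at least that of Polaris-B, so that Polaris-C is faster by Peskun's theorem [15]. The claim fails because a color with few edges is drawn as often as a color with many.

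For integers $2\le k\le D$, define the following instance. Color 1 has vertices $u,v$, and color 2 has vertices $y,z$. All four have degree $D$, and all their edges join color 1 to color 2. Each of the other $k-2$ colors has a single vertex with two self-loops. Thus $2D\le m\le4D$.

**Theorem 9.** *On this instance with the uniform target, Polaris-B has relaxation time $\Theta(m^2)$ and Polaris-C has relaxation time $\Theta(km^2)$, with absolute implied constants. Their transition matrices satisfy $P_C(G,H)\le(4/k)P_B(G,H)$ for all $G\ne H$.*

For $k\ge5$ the claimed ordering is strictly reversed, and for $k=D$ Polaris-C has relaxation time $\Theta(m^3)$. For $k=2$ the instance is $(D,4)$-hub-dominated, so the relaxation-time bound of Theorem 8(a) is tight up to its constant.

## 6 Conclusion

When every color class is scale-free with exponent between 2 and 3, uniform sampling with Polaris has at least quadratic relaxation time, and no choice of JCM avoids this. A reversible sampler with near-linear relaxation time on these instances must be able to replace polynomially many edges in one step.

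Our constants are far too large to give numerical estimates for particular datasets. We prove no upper bound for scale-free instances. We also leave open whether the bound $m^{2-\gamma}$, for a first sample from an arbitrary initial state, can be raised to $m^2$.

## 7 Ethical Considerations

This work uses no data. It concerns convergence of the whole distribution, and does not imply that any particular empirical finding obtained with Polaris is wrong.

## A Supplementary Material

### A.1 Missing Proofs

**Proof of Lemma 4.** Let $H\ne G$ arise from a swap that removes $e$ and $e'$. Neither added edge equals a removed edge: otherwise the other two edges would also agree, and $H=G$. So $G$ and $H$ determine the multiset $e+e'$. At most $2\omega_G(e)\omega_G(e')$ ordered pairs of edge copies form this multiset.

In Polaris-B, at most $4\omega_G(e)\omega_G(e')$ draws of a pair and a swap lead to $H$. Any two edges touching a color $\ell$ can exchange endpoints of that color, which is a JDES, possibly one that leaves $G$ unchanged. Hence at least $m_+(m_+-1)$ draws are JDESs, and the proposal is uniform among the draws that are JDESs.

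In Polaris-C, given the color $\ell$, each ordered pair has probability at most $1/(m_\ell(m_\ell-1))$. Averaging over $\ell$ gives the bound. ∎

The proof of Theorem 5 uses the following fact.

**Fact 10.** *If two multisets of edges $A$ and $A'$ have the same degrees and the same JCM, then $\Pr(A\subseteq G)=\Pr(A'\subseteq G)$ for $G\sim\pi$.*

Indeed, $G\mapsto G-A+A'$ is a bijection between the two events. Containment here counts multiplicities.

**Proof of Theorem 5.** Put $\theta=D/16$. The hypothesis gives $D\ge32$, so $\theta\ge2$. Also
$$\theta/L=2^{12}\kappa^3/\eta\ge12.$$

*Step 1: two switching counts.* In the tuples below, $u$ and $h$ range over $U$, the vertices $y,z,z'$ range over $V$ subject to $\lambda(y)=\lambda(h)$, and $i,i'$ are positive integers. The vertices need not be distinct.

Let $Q_1(G)$ count the tuples $(u,h,y,z)$ with $uy+hz\subseteq G$. Since $y$ and $h$ have the same color, Fact 10 gives
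$$\Pr(uy+hz\subseteq G)=\Pr(uh+yz\subseteq G)\le\Pr(\omega(yz)\ge1).$$
Summing over the tuples, $\mathbb EQ_1\le2m\kappa^2$.

Let $Q_2(G)$ count the tuples $(u,h,y,z,z',i,i')$ with
$$(i+i')\,uy+i\,hz+i'\,hz'\subseteq G.$$
This multiset has the same degrees and JCM as $(i+i')\,uh+i\,yz+i'\,yz'$. By Fact 10, the tuple is counted with probability at most $\Pr(\omega(yz)\ge i,\ \omega(yz')\ge i')$. The sum of this bound over $z,i,z',i'$ is
$$\mathbb E\Big(\sum_z\omega(yz)\Big)^2\le d(y)^2.$$
By (H1), $\mathbb EQ_2\le\kappa^3D^2$.

Markov's inequality and the hypothesis on $D$ show that, with probability at least $1-2\eta$,
$$Q_1(G)<\theta^2/2\qquad\text{and}\qquad Q_2(G)\le\kappa^3D^2/\eta.\tag{2}$$
Fix any $G$ that satisfies (2). The rest of the proof is deterministic.

*Step 2: choosing a color and a scale.* For a hub $h$ and an integer $j\ge0$, let
$$S_h(j)=\sum_z\min\{\omega(hz),j\}.$$
Then $S_h(0)=0$, and $S_h(j)\ge d(h)/2\ge\theta$ for large $j$. Let $T(h)$ be the least $j$ with $S_h(j)\ge\theta$.

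For each color $\ell$, choose $h_\ell\in U_\ell$ with the smallest value of $T$. Choose a color $r$ that maximizes $T(h_r)$, and write $T=T(h_r)$. Then
$$S_{h_\ell}(T)\ge\theta\ \text{ for every color }\ell,\qquad S_u(T-1)<\theta\ \text{ for every }u\in U_r.\tag{3}$$

We claim that $T\ge2$. Otherwise every $h_\ell$ has at least $\theta$ distinct neighbors. Take $u=h_r$, any neighbor $y$ of $u$, the hub $h=h_{\lambda(y)}$, and any neighbor $z$ of $h$ with $hz\ne uy$. The last condition excludes at most one $z$. Thus $Q_1(G)\ge\theta(\theta-1)\ge\theta^2/2$, contradicting (2).

*Step 3: hubs of color $r$ have few edges in small multiedges.* Fix $u\in U_r$. By (3),
$$\sum_{y:\ \omega(uy)<T}\omega(uy)\le S_u(T-1)<\theta.\tag{4}$$
Let $Y=\{y:T\le\omega(uy)<L\}$. We show that $|Y|\le\theta/L$. We may assume that $Y$ is nonempty, so that $T<L\le\theta/12$.

Put $j=\lfloor T/2\rfloor\ge T/3$. Fix $y\in Y$, and let $h=h_{\lambda(y)}$. Call $(z,i)$ *admissible* if $1\le i\le\min\{\omega(hz),j\}$. Each $z$ occurs in at most $j$ admissible pairs, and the total number of admissible pairs is
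$$S_h(j)\ge(j/T)\,S_h(T)\ge\theta/3.$$

Choose an admissible $(z,i)$ with $hz\ne uy$. Then choose an admissible $(z',i')$ with $z'\ne z$ and $hz'\ne uy$. Each choice can be made in at least $\theta/3-2j\ge\theta/4$ ways. The pairs $uy$, $hz$, $hz'$ are distinct, and $i+i'\le T\le\omega(uy)$. So $Q_2(G)$ counts every resulting tuple, and $|Y|\theta^2/16\le Q_2(G)$. By (2),
$$|Y|\le2^{12}\kappa^3/\eta=\theta/L.$$

Together with (4), this shows that fewer than $2\theta$ edges at $u$ lie in multiedges of multiplicity less than $L$. Even with self-loops counted twice, they contribute less than $4\theta\le d(u)/4$ to the degree. Hence multiedges of multiplicity at least $L$ supply more than three quarters of $d(u)$.

*Step 4: finding the swap.* For $u\in U_r$, the set $N(u)=\{y:\omega(uy)\ge L\}$ is nonempty by Step 3. Suppose that there are no distinct $u,v\in U_r$ with distinct $y\in N(u)$ and $z\in N(v)$. Since $|U_r|\ge2$, all the sets $N(u)$ then equal one singleton $\{y\}$.

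The multiedge $uy$ contributes the same amount to $d(y)$ as to $d(u)$, also when $u=y$. Step 3 and (H2) therefore give
$$d(y)>\frac34\sum_{u\in U_r}d(u)\ge\frac32\Delta,$$
a contradiction. ∎

**Proof of Theorem 6.** Set
$$\eta=\frac\varepsilon8,\quad\alpha=\frac{\eta}{2^{16}\kappa^3},\quad\beta=\frac\kappa{\alpha^2},\quad\delta=\frac{\varepsilon\alpha}{24\beta^4},\quad C=\frac{2^{10}\kappa^2}\eta+\frac1{\delta^2}.$$
Theorem 5 applies with $L=\alpha D$, and $\delta D\ge1$. Let $W$ be the set of vertices of degree at least $L$. By (H1), $|W|\le\beta$.

Fix $G\in\mathcal Z$. For $q=(u,v,y,z)\in W^4$ with $u\ne v$, $\lambda(u)=\lambda(v)$, and $y\ne z$, let
$$F_q=\{H\in\mathcal Z:\ \omega_H(uy)\ge L,\ \omega_H(vz)\ge L\}.$$
The four vertices given by Theorem 5 lie in $W$. So the union of the sets $F_q$ has probability at least $1-\varepsilon/4$.

Fix $q$, and let $\sigma=uz+vy-uy-vz$. Adding $\sigma$ preserves the degrees and the JCM. The pair $uy$ differs from both $uz$ and $vy$, so its coefficient in $\sigma$ is $-1$ or $-2$.

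Partition $\mathcal Z$ into the *lines* $(H+\mathbb Z\sigma)\cap\mathcal Z$. The members of a line have distinct values of $\omega(uy)$. Hence at most $2\delta D+1\le3\delta D$ of them lie in $B(G)$.

A line that contains some $H\in F_q$ also contains $H+i\sigma$ for $0\le i\le\lfloor L/2\rfloor$, even if $uy=vz$. Such a line has more than $L/2$ members. Summing over these lines,
$$\pi(B(G)\cap F_q)\le\frac{3\delta D}{L/2}=\frac{6\delta}\alpha.$$
There are at most $\beta^4$ choices of $q$, so $\pi(B(G))\le\varepsilon/4+6\beta^4\delta/\alpha=\varepsilon/2$. ∎

**Proof of Lemma 7.** Fix a state $G$ and a pair $uw$, possibly a self-loop. A swap that increases $\omega(uw)$ has the form $uy+wz\to uw+yz$. The total probability of these swaps is at most
$$p\sum_{y,z}\omega_G(uy)\,\omega_G(wz)\le p\Delta^2.$$

A swap that decreases $\omega(uw)$ leads to $H=G-uw-yz+uy+wz$ for some ordered pair $(y,z)$ with $\omega_G(yz)\ge1$. By reversibility,
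$$P(G,H)=P(H,G)\le p\,(\omega_G(uy)+2)(\omega_G(wz)+2).$$
There are at most $2m$ such ordered pairs. At most $\Delta$ of them have a given first entry, and at most $\Delta$ have a given second entry. Expanding the product and summing gives at most $p(\Delta^2+2\Delta^2+2\Delta^2+8m)$. ∎

**Proof of Theorem 8.** Take $\beta$, $\delta$, $C$, $W$, and $B(\cdot)$ from Theorem 6, and let
$$c=\frac{\varepsilon^2\delta^2}{112\beta^2\kappa}.$$
Sums over $e$ run over the at most $\beta^2$ unordered pairs in $W$, including self-loops. Write $f_e(G)=\omega_G(e)$ and
$$\rho_t(G)=\Pr(G_t\notin B(G)\mid G_0=G).$$
Testing the event $B(G)$ gives
$$\mathrm{tv}_t(G)\ge1-\rho_t(G)-\varepsilon/2.\tag{5}$$
Call $G$ *slow* if $\rho_t(G)\le\varepsilon/2$. By (5), slow states satisfy $\mathrm{tv}_t(G)\ge1-\varepsilon$. If $\mathbb E_\pi\rho_t\le\varepsilon^2/2$, then all but an $\varepsilon$ fraction of the states are slow, by Markov's inequality.

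We have $\Delta^2\le\kappa D^2$ and $m\le D^2$. By Lemma 7, a reversible $p$-sampler changes $f_e$ with probability at most $14\kappa pD^2$ from any state. Each change has size at most two.

*Part (a).* Put $\Lambda=\sum_e\mathcal E(f_e)$. The preceding bounds give $\Lambda\le28\beta^2\kappa pD^2$.

Independent $G,H\sim\pi$ satisfy $H\notin B(G)$ with probability at least $1/2$. Therefore
$$\sum_e\operatorname{Var}_\pi(f_e)=\frac12\,\mathbb E\sum_e(f_e(G)-f_e(H))^2\ge\frac{\delta^2D^2}4.$$
The definition of $t_{\rm rel}$ gives the first inequality below. Inequality (1) and Markov's inequality give the second:
$$t_{\rm rel}\ge\frac{\delta^2D^2}{4\Lambda},\qquad\mathbb E_\pi\rho_t\le\frac{2t\Lambda}{\delta^2D^2}.\tag{6}$$
Thus $t_{\rm rel}\ge c/p$, and $\mathbb E_\pi\rho_t\le\varepsilon^2/2$ for $t\le c/p$.

For the last claim, consider the set of pairs $(G,H)$ with $G$ slow and $H\notin B(G)$. Its measure under $\pi\otimes\pi$ is at least $(1-\varepsilon)(1-\varepsilon/2)\ge1-3\varepsilon/2$. By the Markov property, $(G_{t_0},G_{t_0+t})$ lies in it with probability at most $\varepsilon/2$.

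*Part (b).* From any initial state $G$,
$$\mathbb E\sum_e|f_e(G_t)-f_e(G)|\le28\beta^2\kappa pD^2t.$$
Hence $\rho_t(G)\le28\beta^2\kappa pDt/\delta\le\varepsilon/2$ for $t\le c/(pD)$, and every state is slow.

*Part (c).* One step removes at most $s$ edges and adds at most $s$. The squared changes of the multiplicities thus sum to at most $2s^2$, and $\Lambda\le s^2$. The derivation of (6) used only reversibility, so the argument of part (a) applies.

*Part (d).* In stationarity, the increment of $f_e$ has mean zero. Its expected absolute value is therefore twice the expectation of its positive part. By the first statement of Lemma 7, the expected absolute value is at most $4p\Delta^2$. Summing over steps and pairs gives
$$\mathbb E_\pi\rho_t\le4\beta^2\kappa pDt/\delta\le\varepsilon^2/2$$
for $t\le c/(pD)$. ∎

**Proof of Theorem 1.** All degrees are positive and $\gamma<1$, so $m=\Theta(n)$. Also $m_\ell\ge an/2$ for every color. By Lemma 4, both algorithms are reversible $p$-samplers with $p=O(m^{-2})$.

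Since $\gamma<1$, there is a constant $K$ with $a\sum_{i\le K}i^{-\gamma}\ge2b$. Let $D=a(n/K)^\gamma$. For large $n$, the $K$ vertices of largest degree in each color are hubs, and their degrees sum to at least $2bn^\gamma\ge2\Delta$. This is (H2).

Since $2\gamma>1$,
$$\sum_vd(v)^2\le kb^2n^{2\gamma}\sum_{i\ge1}i^{-2\gamma}=\kappa D^2$$
for a constant $\kappa$, which is (H1). Finally, $D^2/m\to\infty$. So Theorem 8 applies for every fixed $\varepsilon$ and all large $n$. Its parts (a), (b), and (c) give the three statements. ∎

**Proof of Theorem 9.** A state is determined by $x=\omega(uy)=\omega(vz)\in\{0,\dots,D\}$, and then $\omega(uz)=\omega(vy)=D-x$. Every move changes $x$ by one. For $1\le x\le D$, put $g_x=\min\{x,D+1-x\}^2$.

The move $x\to x-1$ is proposed by $2x^2$ ordered pairs of edge copies, and both algorithms accept it with probability $g_x/x^2$.

Each ordered pair of bichrome edge copies admits exactly one JDES. Each of the other $k-2$ colors contributes four draws that are JDESs, none of which changes the state. No other draw is a JDES. Polaris-C selects color 1 or color 2 with probability $2/k$. Both chains therefore have $P(x,x-1)=P(x-1,x)=qg_x$, with
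$$q_B=\frac2{2D(2D-1)+4(k-2)},\qquad q_C=\frac4{k\cdot2D(2D-1)}.$$
As $k\le D$, we obtain $q_B=\Theta(m^{-2})$, $q_C=\Theta(k^{-1}m^{-2})$, and $q_C\le4q_B/k$. It remains to show that $t_{\rm rel}=\Theta(1/q)$. Here
$$\mathcal E(f)=\frac q{D+1}\sum_{x=1}^Dg_x\,(f(x)-f(x-1))^2.$$

The function $f(x)=x$ has variance at least $D^2/12$ and satisfies $\mathcal E(f)\le qD^2$. Hence $t_{\rm rel}\ge1/(12q)$.

For the upper bound we use the dual Hardy inequality [17, Thm. 331]: for nonnegative numbers $b_j$,
$$\sum_{i\ge1}\Big(\sum_{j\ge i}b_j\Big)^2\le4\sum_{j\ge1}j^2b_j^2.$$
Let $x_0=\lfloor(D+1)/2\rfloor$. Apply the inequality with $b_j=|f(j)-f(j-1)|$ for $j\le x_0$. Apply it again with $b_j=|f(D+1-j)-f(D-j)|$ for $j\le D-x_0$. In each case the remaining $b_j$ are zero. Adding the two results gives
$$\sum_{x=0}^D(f(x)-f(x_0))^2\le4\sum_{x=1}^Dg_x\,(f(x)-f(x-1))^2.$$
Thus $\operatorname{Var}_\pi(f)\le4\mathcal E(f)/q$ for every $f$, and $t_{\rm rel}\le4/q$. ∎
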